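# A Short Proof of the Stability and Steady-State Theorems for LMS Filters with Non-Gaussian Cyclostationary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least mean-squares (LMS) filters often operate on cyclostationary signals. For non-Gaussian signals of this kind, Shlezinger and Todros characterized mean-square stability by a spectral radius and computed the periodic steady-state mean-squared error (MSE). Their proof builds a state-space model of weighted norms by means of the Cayley–Hamilton theorem. Here we obtain both results from one orthogonal decomposition, Jensen's inequality and a geometric series. The argument removes the hypothesis of mean convergence and gives an explicit lower bound on the divergence of an unstable filter. Three examples show where the original statements have to be amended.

*Index terms:* Adaptive filters, cyclostationarity, mean-square stability.

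## I. Introduction

The LMS algorithm estimates a signal of interest (SOI) from an input vector by stochastic gradient descent. Its classical theory concerns stationary signals [2], whereas many communications signals have periodic statistics. The moments of the filter then approach a periodic orbit, and one wants to know when this happens and what the limiting MSE is.

For cyclostationary inputs, the mean behavior was studied in [3]. System identification was treated in [4] for white Gaussian inputs, and in [5] for colored inputs with periodic power. The general setting is due to Shlezinger and Todros [1]. Their main result is a necessary and sufficient condition for mean-square stability [1, Thm. 2], together with the steady-state MSE under that condition [1, Thm. 3]. We know of no other proof in this generality.

The tools used below have earlier sources. Propagating a second-moment matrix is standard for the LMS [6], [7]. The closest time-invariant analyses are those of Mulayoff and Michaeli [8], for stochastic gradient descent, and Moussa *et al.* [9], who use a centered covariance recursion for systems with i.i.d. coefficients. The use of Kronecker products for moments of random matrix products goes back to Bellman [10]; see also [11]. Deducing stability from the summability of positive terms is a familiar Lyapunov argument [12], [13]. We claim none of these ideas as new.

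***Main Contributions:*** We give a short, self-contained proof of [1, Thms. 2 and 3]. We center the coefficients error at its *current* mean, which makes the forcing term of the covariance recursion positive semi-definite at every instant. Sufficiency, necessity and the steady state are then read off a single unrolled recursion. The only spectral estimate is a one-line inequality, which also shows that mean convergence need not be assumed.

The statements in [1] require three amendments. An orthogonality condition used in its proofs must be listed among the assumptions. The "only if" claim fails in one noiseless boundary case. The printed MSE formula needs algebraic corrections. We give a counterexample for each point, and impose no other restriction.

Section II sets up the model and Section III states the results. Section IV contains the examples and Section V concludes. All results are proved in the Appendix.

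## II. Preliminaries and Problem Formulation

### A. Notations

The superscripts $T$, $H$ and $*$ denote transpose, Hermitian transpose and entrywise conjugate. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, $\otimes$ for the Kronecker product, and $\operatorname{vec}$ for column stacking. The relation $Y\succeq Z$ means that $Y-Z$ is Hermitian positive semi-definite.

The period is $N$. For an $N$-periodic sequence of square matrices $G[n]$, put
$$L^G_{l,k}\triangleq G[k+N-1]\cdots G[l+1]\,G[l],\qquad k\le l\le k+N,$$
where the empty product is $I$. The matrices $L^G_{k,k}$ are cyclic rearrangements of one product, so they share one spectral radius.

### B. Problem Formulation

The $M\times1$ input $x[n]$ and the scalar SOI $d[n]$ are zero-mean, jointly proper-complex, and jointly wide-sense cyclostationary with period $N$. The LMS filter with step-size $\mu>0$ is
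$$h[n+1]=h[n]+\mu\,x[n]e^*[n],\qquad e[n]\triangleq d[n]-h^H[n]x[n].$$
Write $d[n]=h_M^H[n]x[n]+v[n]$, where $h_M[n]$ is the linear minimum MSE filter. Both $h_M[n]$ and $\sigma_v^2[n]\triangleq\mathbb E|v[n]|^2$ are periodic, and $v[n]$ has zero mean.

Let $h_{\rm TA}$ be the fixed filter minimizing the time-averaged MSE, and define
$$\bar h[n]\triangleq h_{\rm TA}-h[n],\qquad g[n]\triangleq h_M[n]-h_{\rm TA},$$
$$X[n]\triangleq x[n]x^H[n],\qquad C[n]\triangleq\mathbb E X[n],\qquad R[n]\triangleq I-\mu X[n].$$
Here and below, an omitted time index is $n$. Substitution gives
$$e=(\bar h+g)^Hx+v,\qquad \bar h[n+1]=R\bar h-\mu Xg-\mu xv^*. \tag{1}$$

The assumptions listed in [1] are the following.

- **AS1.** $v[n_1]$ and $x[n_2]$ are independent for all $n_1,n_2$.
- **AS2.** $h[n]$ and $x[n]$ are independent.
- **AS3.** The fourth-order moments of $x[n]$ are finite and $N$-periodic.

In addition, [1, Apps. B and C] discards two cross terms when taking expectations. We record exactly this step.

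- **AS4.** $\operatorname{Re}\mathbb E\{v^*\bar h^Hx\}=0$, and $\operatorname{Re}\mathbb E\{v^*\bar h^HRQx\}=0$ for every fixed $Q\succeq0$.

The initial guess is deterministic. By averaging, the assumptions pass to a guess drawn from a finite set independently of the signals.

**Comment 1.** AS4 is automatic if AS1 and AS2 are read jointly, that is, if $x[n]$ is independent of the pair formed by $h[n]$ and the process $v$. Indeed, (1) then gives
$$\mathbb E\{v[t]\bar h[n+1]\}=(I-\mu C[n])\,\mathbb E\{v[t]\bar h[n]\}.$$
Hence $\mathbb E\{v[t]\bar h[n]\}=0$ by induction on $n$, and both expectations in AS4 factor and vanish. This covers every temporally independent input that is independent of the process $v$, however $v$ is colored.

## III. LMS Performance Analysis

### A. Time-Evolution of the MSE

Let $m[n]$ and $K[n]$ be the mean and the covariance matrix of $\bar h[n]$. The mean-square deviation is
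$$D[n]\triangleq\mathbb E\|\bar h[n]\|^2=\operatorname{Tr}K[n]+\|m[n]\|^2.$$
Let $y[n]\triangleq Rm-\mu Xg$ be the result of one noiseless LMS step taken from the mean, and put
$$W[n]\triangleq\operatorname{Cov}(y)+\mu^2\sigma_v^2C\ \succeq\ \mu^2\sigma_v^2C. \tag{2}$$

**Lemma 1** (Mean and covariance relations). *For $n\ge0$,*
$$m[n+1]=\mathbb Ey=(I-\mu C)m-\mu Cg, \tag{3}$$
$$K[n+1]=\mathbb E\{RKR\}+W, \tag{4}$$
$$\mathbb E|e|^2=\operatorname{Tr}(CK)+(m+g)^HC(m+g)+\sigma_v^2. \tag{5}$$

[Proved in Appendix A.]

Equation (5) is the transient MSE formula of [1, Thm. 1].

### B. Convergence Analysis and Steady-State MSE

**Definition 1** (Convergence, following [1]). A sequence $p[n]$ is *asymptotically periodic* if $p[nN+k]$ converges as $n\to\infty$ for each $k$. The filter is *mean convergent* if $m[n]$ is asymptotically periodic, and *mean-square stable* if $D[n]$ is.

The transition matrices of (3) and of the vectorized form of (4) are
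$$\tilde R[n]\triangleq\mathbb ER[n],\qquad F[n]\triangleq\mathbb E\{R^T[n]\otimes R[n]\}.$$
Put $\rho_R\triangleq\rho(L^{\tilde R}_{k,k})$ and $\rho_F\triangleq\rho(L^F_{k,k})$. Let $\Phi_k$ be the map on $M\times M$ matrices given by $\operatorname{vec}\Phi_k(Y)=L^F_{k,k}\operatorname{vec}Y$.

**Lemma 2** (Trace inequality). *For all $j,k\ge0$, with the convention $0^0=1$,*
$$\max\{\rho_R^{2j},\ \rho_F^{\,j}\}\le\operatorname{Tr}\Phi_k^j(I).$$

[Proved in Appendix B.]

**Theorem 1** (Necessary and sufficient condition for mean-square stability). *Let every $C[k]$ be non-singular.*

*(a) If $\rho_F<1$, the filter is mean convergent and mean-square stable from every initial guess, and the limits do not depend on the guess.*

*(b) For every initial guess and all $n,k\ge1$,*
$$D[nN+k]\ \ge\ \mu^2\sigma_v^2[k-1]\,\lambda_{\min}(C[k-1])\sum_{j=0}^{n-1}\rho_F^{\,j}. \tag{6}$$
*Hence, unless $\sigma_v^2\equiv0$, mean-square stability from a single guess implies $\rho_F<1$.*

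*(c) Even if $\sigma_v^2\equiv0$, mean-square stability from every guess implies $\rho_F\le1$. If, moreover, the limits do not depend on the guess, then $\rho_F<1$.*

[Proved in Appendix C.]

**Comment 2.** The claim of [1, Thm. 2] is that a mean convergent filter is mean-square stable if and only if $\rho_F<1$. There, convergence is required for all initial values [1, App. D]. Theorem 1 proves this claim except when both $\sigma_v^2\equiv0$ and $\rho_F=1$. In that case the claim can fail (Example 1), and part (c) gives the corrected equivalence.

For the steady state, let $c[k]\triangleq\operatorname{vec}C[k]$, $B[n]\triangleq\mathbb E\{X^T\otimes X\}$ and $P[n]\triangleq\mathbb E\{X^T\otimes R\}$. Define
$$s_k\triangleq\big(I-L^{\tilde R}_{k,k}\big)^{-1}\sum_{l=k}^{k+N-1}L^{\tilde R}_{l+1,k}\,C[l]g[l],$$
$$z_k\triangleq2P[k]\big(g^*[k]\otimes s_k\big)+B[k]\big(g^*[k]\otimes g[k]\big)+\sigma_v^2[k]c[k].$$

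**Theorem 2** (Steady-state MSE). *If $\rho_F<1$, then $\xi[k]\triangleq\lim_{n\to\infty}\mathbb E|e[nN+k]|^2$ exists and equals*
$$
\begin{aligned}
\xi[k]={}&\mu^2\operatorname{Re}\Big\{c^H[k]\big(I-L^F_{k,k}\big)^{-1}\sum_{l=k}^{k+N-1}L^F_{l+1,k}\,z_l\Big\}\\
&-2\mu\operatorname{Re}\{g^H[k]C[k]s_k\}+g^H[k]C[k]g[k]+\sigma_v^2[k].
\end{aligned} \tag{7}
$$

[Proved in Appendix D.]

**Comment 3.** To compare (7) with [1, Eq. (24)], take the Hermitian transpose of the first scalar in braces, and note that $B$, $P$ and $F$ are Hermitian. This gives the printed formula with three corrections.

1. The real part is taken. It appears in [1, App. B] but is later dropped.
2. The noise term of the vector $z_k$ of [1] contains $c^*$ in place of $c$, because $\operatorname{Tr}(CQ)=c^H\operatorname{vec}Q$.
3. Each $L^F$ becomes $(L^F)^H$, so its factors appear in reverse order.

The two formulas coincide when all the quantities are real and the matrices $F[n]$ commute.

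### C. Discussion

The proof in [1] starts from a recursion for weighted norms, whose forcing contains a cross term of indefinite sign. It splits the mean into a limit and a remainder, and tracks $M^2$ weighted norms for each phase. It closes this system by the Cayley–Hamilton theorem, passes to a companion matrix, and quotes a state-space stability criterion from [2]. A separate limiting argument yields the steady state.

None of these steps is needed here, because (3)–(4) is already a closed system. Centering also justifies necessity. The convergence of particular trajectories of a linear system does not, in general, bound its spectral radius. It does so here because (2) excludes cancellation.

Lemma 2 also shortens the corresponding step of the time-invariant analyses. In [8], that step is a Perron-type theorem for a symmetric transition matrix, whereas $L^F_{k,k}$ need not be Hermitian. In [9, Sec. 5.2], it uses a representation of the map as a finite sum of congruences, a singular value decomposition and Gelfand's formula. Here it is one application of Jensen's inequality.

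## IV. Examples

These examples justify the amendments and are not used in the proofs.

**Example 1** (The noiseless boundary). Let $M=N=\mu=1$, and let $d[n]=x[n]$ be i.i.d. standard proper-complex Gaussian. Then $\bar h[n+1]=(1-|x[n]|^2)\bar h[n]$. The factor has mean $0$ and second moment $1$. Thus $m[n]=0$ for $n\ge1$, and $D[n]$ is constant. The filter is mean convergent and mean-square stable from every guess, yet $\rho_F=1$.

**Example 2** (AS4 cannot be omitted). Let $M=N=1$ and $\mu=1/2$. Let $\zeta,x[0],x[1],\dots$ be independent and uniform on the unit circle. Set $d[n]=v[n]=a[n]\zeta x[n]$, where $a[n]=-1$ if $n$ is a perfect square and $a[n]=1$ otherwise. Then
$$h[n+1]=\tfrac12\big(h[n]+a[n]\zeta^*\big).$$
The signals are jointly wide-sense stationary, AS1–AS3 hold as written, and $\rho_F=1/4$. However, $D[j^2]\to1$ and $D[j^2+1]\to0$ as $j\to\infty$.

**Example 3** (The order of the factors). Let $M=N=2$, $\mu=1$ and $h_M\equiv0$. Let $v$ be white Gaussian noise, independent of the input, with $\sigma_v^2[0]=0$ and $\sigma_v^2[1]=1$. The inputs are independent unit vectors, each multiplied by an independent uniform phase.

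- At even times the vector is $(1,0)^T$ or $(0,1)^T$, with probabilities $1/4$ and $3/4$.
- At odd times it is $(1,\pm1)^T/\sqrt2$, with equal probabilities.

Then $C[0]=\operatorname{diag}(1/4,3/4)$, $C[1]=I/2$, and
$$\Phi_0(\operatorname{diag}(\alpha,\beta))=\tfrac1{16}(3\alpha+\beta)\,I.$$
By (7), $\xi[0]=\sum_{j\ge0}\operatorname{Tr}\big(C[0]\Phi_0^j(C[1])\big)=2/3$. The printed formula [1, Eq. (24)] gives $\sum_{j\ge0}\operatorname{Tr}\big(C[1]\Phi_0^j(C[0])\big)=5/8$.

## V. Conclusions

With cyclostationary signals, the covariance of the LMS coefficients obeys a periodic linear recursion with positive semi-definite forcing. Unrolling it yields both the stability criterion and the steady-state MSE of [1]. Mean convergence follows from the criterion, and in the presence of noise a single initial guess decides stability.

## Appendix

We use two elementary facts.

*1)* We have $\operatorname{vec}(A_1YA_2)=(A_2^T\otimes A_1)\operatorname{vec}Y$ and $\operatorname{Tr}(A^HY)=(\operatorname{vec}A)^H\operatorname{vec}Y$. In particular, $F[n]$ represents the map $Y\mapsto\mathbb E\{RYR\}$, which preserves the order $\succeq$.

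*2)* Let $u[n+1]=G[n]u[n]+w[n]$, where $G$ is $N$-periodic. Unrolling gives
$$u[nN+k]=(L^G_{k,k})^n\,u[k]+\sum_{j=0}^{n-1}(L^G_{k,k})^j\sum_{l=k}^{k+N-1}L^G_{l+1,k}\,w[(n-1-j)N+l]. \tag{8}$$
Suppose that $\rho(L^G_{k,k})<1$ and that $w[nN+l]\to w_l$ for each $l$. Then $\sum_j\|(L^G_{k,k})^j\|<\infty$ and $w$ is bounded, so dominated convergence gives
$$\lim_{n\to\infty}u[nN+k]=(I-L^G_{k,k})^{-1}\sum_{l=k}^{k+N-1}L^G_{l+1,k}\,w_l. \tag{9}$$

### A. Proof of Lemma 1

By (1), AS1–AS3 and induction, $\bar h[n]$ is square integrable. Rewrite (1) as
$$\bar h[n+1]=R(\bar h-m)+y-\mu xv^*.$$
The first term has zero mean by AS2, and the third by AS1. This proves (3).

Since $y$ is a function of $x[n]$, it is uncorrelated with the first term by AS2, and with the third by AS1. The two cross-covariances of the first and third terms add up to a Hermitian matrix $J$. For every $Q\succeq0$, AS4 and AS1 give
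$$\operatorname{Tr}(QJ)=-2\mu\operatorname{Re}\mathbb E\{v^*(\bar h-m)^HRQx\}=0,$$
so $J=0$. Thus $K[n+1]$ is the sum of the three covariances. By AS2 and AS1, these are $\mathbb E\{RKR\}$, $\operatorname{Cov}(y)$ and $\mu^2\sigma_v^2C$. This proves (4).

Likewise, $e=(\bar h-m)^Hx+(m+g)^Hx+v$. The cross terms in $\mathbb E|e|^2$ vanish by AS2, AS1 and AS4, which proves (5). ∎

### B. Proof of Lemma 2

Take *independent* random matrices distributed as $R[k],\dots,R[k+jN-1]$. Let $T$ be their product, with later factors on the left. Since $R^T=R^*$, independence gives
$$\mathbb ET=(L^{\tilde R}_{k,k})^j,\qquad\mathbb E\{T^*\otimes T\}=(L^F_{k,k})^j,\qquad\mathbb E\{TT^H\}=\Phi_k^j(I).$$
The spectral radius is at most the norm, and $\|T^*\otimes T\|=\|T\|^2$. By Jensen's inequality,
$$\max\{\rho_R^{2j},\rho_F^{\,j}\}\le\max\big\{\|\mathbb ET\|^2,\ \|\mathbb E\{T^*\otimes T\}\|\big\}\le\mathbb E\|T\|^2\le\operatorname{Tr}\mathbb E\{TT^H\}.$$
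∎

### C. Proof of Theorem 1

*(a)* If $\rho_F<1$, then $\Phi_k^j(I)\to0$, so $\rho_R<1$ by Lemma 2. Applying (9) to (3) gives
$$m[nN+k]\to-\mu s_k. \tag{10}$$
By AS3, the entries of $W[n]$ are polynomials in $m[n]$ and $m^*[n]$ with periodic coefficients. Hence $W[n]$ is asymptotically periodic. By (9) applied to (4), so is $K[n]$, and therefore so is $D[n]$. None of the limits involves the initial guess.

*(b)* Apply (8) to (4). Every term on the right is the vectorization of a positive semi-definite matrix. Keep only the terms with $l=k+N-1$. For these, $L^F_{l+1,k}=I$, and (2) gives $W\succeq\varepsilon I$ with $\varepsilon=\mu^2\sigma_v^2[k-1]\lambda_{\min}(C[k-1])$. Thus
$$K[nN+k]\succeq\varepsilon\sum_{j=0}^{n-1}\Phi_k^j(I).$$
Taking traces and using Lemma 2 gives (6). If $\sigma_v^2\not\equiv0$, choose $k$ with $\varepsilon>0$. Then $D$ can be bounded only if $\rho_F<1$.

*(c)* Let $D_a$ be the deviation when $\bar h[0]=a$. Compare the start $\bar h[0]=0$ with a start drawn uniformly from $\{\pm1\}^M$, independently of the signals. Both have $m[0]=0$, so they share the sequences $m[n]$ and $W[n]$. Their initial covariances are $0$ and $I$. Subtracting the two instances of (8) and taking traces gives
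$$2^{-M}\sum_{a\in\{\pm1\}^M}D_a[nN]-D_0[nN]=\operatorname{Tr}\Phi_0^n(I)\ge\rho_F^{\,n}.$$
If the filter is stable from every guess, the left side is bounded, so $\rho_F\le1$. If the limits also agree, the left side tends to zero, so $\rho_F<1$. ∎

### D. Proof of Theorem 2

Let $S\triangleq K+mm^H$ and $\mathcal H(Y)\triangleq(Y+Y^H)/2$. Add $(\mathbb Ey)(\mathbb Ey)^H$ to both sides of (4) and expand $\mathbb E\{yy^H\}$. This gives $S[n+1]=\mathbb E\{RSR\}+\mathcal H(Z)$, where
$$Z[n]\triangleq-2\mu\,\mathbb E\{Rmg^HX\}+\mu^2\,\mathbb E\{Xgg^HX\}+\mu^2\sigma_v^2C.$$
By (10) and fact 1, $\operatorname{vec}Z[nN+l]\to\mu^2z_l$. The map $\mathcal H$ commutes with each map $Y\mapsto\mathbb E\{RYR\}$, and $\operatorname{Tr}(C\,\mathcal H(Y))=\operatorname{Re}\{c^H\operatorname{vec}Y\}$. By (9), therefore, $\operatorname{Tr}(C[k]S[nN+k])$ tends to the first line of (7).

Finally, (5) reads
$$\mathbb E|e|^2=\operatorname{Tr}(CS)+2\operatorname{Re}\{g^HCm\}+g^HCg+\sigma_v^2.$$
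By (10), the last three terms tend to the second line of (7) along the times $nN+k$. ∎
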